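# Minimax Sample Complexity of Reinforcement Learning with Exogenous Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Markov Decision Process (ExoMDP), the state has $d$ factors with $S$ values each. An unknown set of at most $k$ factors determines the rewards and responds to actions, and the others evolve independently of the learner. Efroni, Foster, Misra, Krishnamurthy and Langford (2022) gave an algorithm whose sample complexity scales with $S^{4k}\log d$ and a reachability parameter, and asked for the minimax rate. We show that with $A$ actions, horizon $H$, layer-dependent dynamics and accuracy $\epsilon\le H^{-2}$, this rate is
$$\widetilde\Theta\big(H^3AS^{k-1}(S+\log d)/\epsilon^2\big),$$
under mild size conditions for the lower bound. The upper bound needs no reachability assumption, and is within a factor $\widetilde O(H)$ of the lower bound for every $\epsilon\in(0,1)$. Up to logarithmic factors, not knowing the relevant factors therefore multiplies the cost of learning by $1+(\log d)/S$.

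## 1 Introduction

A learning agent often observes much more than it needs. In supervised learning the price of the surplus is well understood: it is typically logarithmic in the number of irrelevant features. In reinforcement learning (RL) the price is harder to determine. Irrelevant features have dynamics of their own, and the relevance of a feature may be visible only in states that take planning to reach.

Efroni et al. (2022) introduced the ExoMDP to study this problem. Their algorithm, ExoRL, finds an $\epsilon$-optimal policy with probability $1-\delta$ using
$$O\Big(AS^{3k}H^2(S^k+H^2)k^3\log\tfrac{dSAH}{\delta}\cdot(\epsilon^{-2}+\eta^{-2})\Big)\tag{1}$$
episodes. It assumes that every reachable endogenous state can be reached with probability at least $\eta$. To our knowledge, (1) is still the best published bound for this problem that is logarithmic in $d$. A learner who is told the relevant factors needs only $\widetilde\Theta(H^3AS^k/\epsilon^2)$ episodes (Domingues et al., 2021; Zhang et al., 2024). This leaves the question:

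> *How many additional episodes does it cost not to know which factors matter?*

**Our contributions.** We give an algorithm, ExoAudit, whose sample complexity is linear in $S^k$ and independent of $\eta$. We also prove a lower bound that matches it for $\epsilon\le H^{-2}$, a threshold that does not depend on $S$, $k$, $A$ or $d$. In both bounds, $\log d$ multiplies $S^{k-1}$ rather than $S^k$. As a result, up to $e^S$ irrelevant factors can be added at no cost beyond logarithmic factors.

## 2 Overview of Results

### 2.1 The ExoMDP Setting

The state space is $[S]^d$ and the action space is $[A]$, with $S,A\ge2$. We write $s[K]$ for the restriction of a state $s$ to $K\subseteq[d]$. There is an unknown set $I_\star$ of *endogenous* factors with $|I_\star|\le k$, where $1\le k\le d$ is known. Each episode has $H$ layers and consists of two processes.

- The endogenous state starts from a fixed distribution. At layer $h$, the reward $r_h\in[0,1]$ and the next value $s_{h+1}[I_\star]$ are drawn from a kernel $P_h(\cdot\mid s_h[I_\star],a_h)$.
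- The trajectory of the remaining, *exogenous*, factors is drawn from an arbitrary fixed law, independently of everything else. It is revealed one layer at a time.

Let $J(\pi)=\mathbb E_\pi\sum_h r_h$. A policy is $\epsilon$-optimal if $J(\pi)\ge\max_{\pi'}J(\pi')-\epsilon$, and *endogenous* if it depends only on $s[I_\star]$.

We call an ExoMDP *homogeneous* if $P_h$ does not depend on $h$, rewards are deterministic, and the exogenous process is a homogeneous Markov chain. This special case is the model as stated by Efroni et al. (2022).

### 2.2 Challenges in Reaching the Minimax Rate

- **(C1) Partial states are not Markov.** A learner that has found only some endogenous factors must explore using a process for which tabular guarantees do not hold.
- **(C2) Transition laws are too large to learn.** An endogenous kernel has about $AS^{2k}$ entries. A linear rate requires testing only the features of the kernel that affect the value.
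- **(C3) The learner cannot wait for rare events.** An undiscovered factor may matter only when it takes a rare value. An optimal policy can wait for that value, but the learner cannot. Checking every layer to full precision costs an extra factor of $H$.

### 2.3 Main Result

Let
$$D=AS^{k-1}(S+\log d).$$
The notation $\widetilde O$ hides powers of $\log\big(S^kAH\log(2d)/(\epsilon\delta)\big)$. In particular, it hides powers of $k$ and $\log\log d$, but not of $\log d$.

**Theorems 2 and 3 (informal).** *ExoAudit learns an $\epsilon$-optimal endogenous policy in any ExoMDP from $\widetilde O\big(D(H^3/\epsilon^2+H^4/\epsilon^{3/2})\big)$ episodes. Every algorithm needs $\Omega(DH^3/\epsilon^2)$ episodes.*

For all $\epsilon\in(0,1)$ the upper bound is $\widetilde O(AS^kH^4\log(2d)/\epsilon^2)$. Up to logarithmic factors, it improves (1) by at least $S^{2k}$, even when $\eta$ is constant.

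### 2.4 Our Approach: Plan on Certified Factors, Then Audit

Following Efroni et al. (2022), we act only on a set $I$ of factors certified to be endogenous, and we certify new factors using a cardinality penalty. Each phase computes upper and lower value functions on $s[I]$, and then checks on fresh data whether further factors invalidate them. Three ingredients address the challenges above.

1. The exploration routine makes progress on every data sequence, whether or not it is Markov.
2. A test for $j$ further factors examines one state-action pair for each of their $S^j$ values, and one function of their next value. The logarithm of the number of tests is then about $S^j+j\log d$. Multiplying by the $AS^{k-j}$ certified state-action pairs gives at most $D$.
3. The check visits many layers coarsely and a few randomly chosen layers precisely.

The central step is Lemma 7. It shows that passing these one-step tests controls the accumulated error of every policy, including policies that use the undiscovered factors.

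### 2.5 Organization

Section 3 describes one phase, and Section 4 states the main results. Sections 5 and 6 discuss related work and open problems. All proofs are in the appendix.

### 2.6 Preliminaries

For the upper bound we normalize the problem. Prepend a layer with a fixed state $s_1$ and zero reward, and call the new horizon $H\ge2$. Let $s_{H+1}$ be a fixed terminal state. Divide all rewards by $H$. The target accuracy is now $\epsilon/H$, and values at layer $h$ lie in $[0,v_h]$, where $v_h=(H-h+1)/H$.

Given $I$ with $|I|\le k$, call $x=s[I]$ the *visible state*. Put $X=S^{|I|}$ and $j=k-|I|$. With large absolute constants $C_1,C_2,C_3$, chosen in this order, define
$$\alpha=\frac1{C_1H},\qquad \beta=\frac{\epsilon}{C_2H\log(2H)},\qquad \iota=C_3\log\frac{S^kAH\log(2d)}{\epsilon\delta},\qquad b=\big\lceil\sqrt{H^3\beta}\,\big\rceil,$$
$$\Lambda_0=S^j\iota+j\log(2d),\qquad \Lambda=(2j+1)\Lambda_0,\qquad N_0=\lceil XA\Lambda\iota/\beta^2\rceil .$$
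We have $\beta\le\alpha\le1/(16H)$ and $b\le H$.

A phase is divided into *runs* of consecutive episodes. Within a run, $n_h(x,a)$ counts visits to $(x,a)$ at layer $h$. The symbols $\widehat{\mathbb E}_{x,a}$ and $\widehat{\mathrm{Var}}_{x,a}$ denote the mean and variance under the empirical distribution of these visits. Primes denote values at the next layer. Before a run, the algorithm may *register* up to two functions $f(r,x')\in[0,1]$ per layer, for use in later tests.

## 3 Learning a Policy or Certifying a Factor

### 3.1 Exploration on the Visible State

The routine $\mathsf{Explore}(w,N)$ is a run of $N$ episodes with weights $w_h\ge H$. It divides the visits to each $(h,x,a)$ into *stages* of lengths $\ell_1=H$ and $\ell_{i+1}=\lfloor(1+1/H)\ell_i\rfloor$.

It keeps a table $W_h(x,a)$, initially $1$, and sets $U_h(x)=\max_aW_h(x,a)$ and $U_{H+1}=0$. Each episode is played greedily with respect to $W$. Let $U^t$ be the table at the start of episode $t$. For a set $B$ of episodes and a layer $h$, put
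$$\bar U_B=\frac1{|B|}\sum_{t\in B}U^t_{h+1}(x^t_{h+1}).$$
After each episode, if $(h,x,a)$ has just completed a stage $B$ and has been visited $n$ times in total, the routine updates
$$W_h(x,a)\leftarrow\min\{W_h(x,a),\ \bar U_B+w_h/n\}.$$
Without a superscript, $U$ and $W$ denote the final tables.

### 3.2 Planning and Auditing

**Algorithm 1: $\mathsf{Phase}(I)$.**

**Step I (planning).** Run $\mathsf{Explore}$ with $w_h=b/\beta$ and $N=HbN_0$. Let $\mu$ be the uniform mixture of the $N$ policies it played. Initialize $\overline V_h=v_h$ and $\underline V_h=0$ for $h\le H+1$. Repeat the following round $\lceil\log_2(1/\beta)\rceil$ times.

1. Freeze $R=\overline V$. Register $r+R_{h+1}(x')$ at every layer $h$, and run $\mu$ for $N$ episodes. A superscript $0$ refers to this run.
2. For $h=H,\dots,1$:
   - Register $(1+V_{h+1}(x')-R_{h+1}(x'))/2$ at layer $h$, for both $V\in\{\overline V,\underline V\}$. Run $\mu$ for $N/H$ episodes. A superscript $1$ refers to this run.
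   - For each $(x,a)$ and both $V$, compute
$$\mathrm{est}^V=\widehat{\mathbb E}^0[r+R_{h+1}]+\widehat{\mathbb E}^1[V_{h+1}-R_{h+1}],$$
$$\mathrm{err}^V=100\Big(\beta\widehat{\mathrm{Var}}{}^0(r+R_{h+1})+\alpha\widehat{\mathrm{Var}}{}^1(V_{h+1}-R_{h+1})+\frac{\Lambda}{\beta n_h^0}+\frac{\Lambda}{\alpha n_h^1}\Big).$$
   If either count is zero, set $\mathrm{est}^V=0$ and $\mathrm{err}^V=\infty$.
   - Set $\overline V_h(x)=\max_a(\mathrm{est}^{\overline V}+\mathrm{err}^{\overline V})$ and $\underline V_h(x)=\max_a(\mathrm{est}^{\underline V}-\mathrm{err}^{\underline V})$, both clipped to $[0,v_h]$. Let $\pi^+_h(x)$ and $\widehat\pi_h(x)$ be the respective maximizers.

**Step II (audit).** Partition $[H]$ into $\Gamma=\lceil H/b\rceil$ blocks of at most $b$ layers. For each $m\in\{1,2,4,\dots\}$ with $m\le\Gamma$, repeat the following $\lceil\iota\Gamma/m\rceil$ times.

1. Draw a block uniformly at random. Set $w_h=\sqrt{H/\beta}$ on the block and $w_h=H$ elsewhere.
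2. Register $r+\overline V_{h+1}(x')$ and $r+\underline V_{h+1}(x')$ at every layer $h$, and run $\mathsf{Explore}(w,mb^2N_0)$.

**Step III (selection).** With the score $L$ defined below, choose
$$\widehat K\in\operatorname*{arg\,max}_{K\subseteq[d]\setminus I,\ |K|\le j}\ \big\{L(K)-2\Lambda_0|K|\big\}.$$
Return $(\widehat K,\widehat\pi)$.

The total number of episodes in a phase is deterministic. We denote it by $T$.

### 3.3 Scoring a Set of Factors

Fix a run, a layer $h$ and a set $K$. For episode $t$ of the run, write $r_t=r_h^t$, $x'_t=x^t_{h+1}$ and $\zeta^K_t=(s^t_h[K],s^t_{h+1}[K])$.

A *window* is specified by $(x,a,i_1,i_2)$ with $i_1,i_2\in[T]$. It is the set, possibly empty, of episodes that make the $i$-th visit to $(h,x,a)$ for some $i_1\le i\le i_2$. Let $\mathcal P$ be the set of polynomials of degree at most two that are bounded by $1$ in absolute value on $[0,1]$.

**Definition 1.** A *basic $K$-test* chooses a window $B_z$ and a number $c_z\in[1/(2T),2T]$ for each $z\in[S]^K$, and sets
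$$\psi_t(z,z')=\begin{cases}c_z\,g_{z,t}(r_t,x'_t,z')&t\in B_z,\\ 1&t\notin B_z.\end{cases}$$
The functions $g_{z,t}$ have one of two forms.

- **(a)** $g_{z,t}=\exp\varphi_z(f(r,x'))$, for a single registered $f$ and polynomials $\varphi_z\in\mathcal P$.
- **(b)** In a run of $\mathsf{Explore}$: $g_{z,t}=1+U^t_{h+1}(x')F(z')$, for a single function $F:[S]^K\to[1,T]$.

The class $\Psi_K$ consists of the convex combinations of at most $S^{j-|K|}$ basic $K$-tests that share a run and a layer.

The score of $K$ is
$$L(K)=\min_q\ \sup_{\psi\in\Psi_K}\ \sum_t\log\frac{\psi_t(\zeta^K_t)}{\mathbb E_q\psi_t}.\tag{2}$$
Here $q$ ranges over laws of sequences $z_1,\dots,z_{H+1}\in[S]^K$ with $z_1=s_1[K]$. The denominator is the mean of $\psi_t(z_h,z_{h+1})$ with the visible data held fixed. The minimum exists by compactness and lower semicontinuity, and $L(\varnothing)=0$.

A small score means that no test distinguishes the trajectories of $K$ from draws that are independent of the visible data.

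### 3.4 Guarantee for One Phase

**Theorem 1.** *Let $I\subseteq I_\star$. With probability at least $1-\delta/(2k)$, the output of $\mathsf{Phase}(I)$ has two properties:*

1. *$\widehat K\subseteq I_\star$.*
2. *If $\widehat K=\varnothing$, then $\widehat\pi$ is $\epsilon$-optimal on the original reward scale.*

## 4 Main Result: The Minimax Rate

**Algorithm 2: ExoAudit.** Start from $I=\varnothing$ and call $\mathsf{Phase}(I)$. If $\widehat K=\varnothing$, return $\widehat\pi$. Otherwise add $\widehat K$ to $I$ and repeat.

**Theorem 2 (upper bound).** *For every ExoMDP and all $\epsilon,\delta\in(0,1)$, ExoAudit returns an $\epsilon$-optimal endogenous policy with probability at least $1-\delta$. The number of episodes it uses is*
$$O\Big(\iota^8\cdot AS^{k-1}(S+\log d)\Big(\frac{H^3}{\epsilon^2}+\frac{H^4}{\epsilon^{3/2}}\Big)\Big).$$

**Theorem 3 (lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that $S^{k-1}\ge34$, $H\ge4k\log_2S$, $d\ge C\log^2(S^kAH)$ and $\epsilon\in(0,1)$. If an algorithm uses at most $n$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$ in every ExoMDP, then*
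$$n\ge c\,H^3AS^{k-1}(S+\log d)/\epsilon^2 .$$
*If it is required to succeed only in homogeneous ExoMDPs, then*
$$n\ge c\,H^2AS^{k-1}\big(S+\min\{S,H\}\log d\big)/\epsilon^2 .$$
*Both bounds hold even when the reachability parameter is $\eta=1/4$.*

For $\epsilon\le H^{-2}$, the two theorems determine the minimax rate up to logarithmic factors. For homogeneous ExoMDPs in the same range, they match when $H\le S\le\log d$, and otherwise leave a gap of at most $\widetilde O(H)$.

**Remark (computation).** The improvement is statistical. Evaluating (2) by enumeration takes time exponential in $S^k$. The running time of ExoRL is $d^k$ times a polynomial in $S^k$ and its other parameters.

## 5 Related Work

**Reinforcement learning with exogenous information.** The closest work is Efroni et al. (2022). We take from it the model, the principle of collecting data only with certified endogenous policies, and the idea of enforcing this by a cardinality penalty. Dietterich et al. (2018) studied the discovery of exogenous variables earlier.

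The more general Exogenous Block MDP is learnable with deterministic or near-deterministic latent dynamics (Efroni et al., 2021; Levine et al., 2024), or with resets to previously visited states (Mhammedi et al., 2024). We assume neither. Wan et al. (2024), Maran et al. (2026) and Pla et al. (2026) study a different problem, in which the split of the state is known and the exogenous part affects the task.

**Tabular reinforcement learning.** Several of our tools come from this literature.

- The stage schedule and the reference-advantage decomposition are from Zhang et al. (2020). The counting argument of Lemma 6 goes back to Jin et al. (2018).
- Exploration with $1/n$ bonuses follows Ménard et al. (2021).
- Step I adapts the variance-reduced error halving of Sidford et al. (2018), with two-sided value bounds as in Dann et al. (2019).
- Our hard instances add hidden signs to the construction of Domingues et al. (2021). The terms of Theorem 3 without $\log d$ are their known tabular bounds.

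**Hypothesis testing.** The score (2) combines likelihood-ratio tests in the style of universal inference (Wasserman et al., 2020) with a description-length penalty (Barron and Cover, 1991). The schedule in Step II is Levin's work investment strategy (see Goldreich, 2017). The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003).

## 6 Conclusion

We have removed reachability from the sample complexity of ExoMDPs and determined the minimax rate for layer-dependent dynamics and $\epsilon\le H^{-2}$. Three questions remain.

- *Coarse accuracy.* Can the term $H^4/\epsilon^{3/2}$ be removed?
- *Homogeneous dynamics.* Is the second bound of Theorem 3 always attained?
- *Computation.* Can the minimax rate be reached in time $d^k\,\mathrm{poly}(S^k,A,H,1/\epsilon)$?

# Appendix

## Organization and Notation

Appendix A contains two elementary lemmas. Appendix B analyzes the score, Appendix C exploration, and Appendix D planning and auditing. Appendices E and F prove the main results.

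In Appendices B–D we fix a phase with $I\subseteq I_\star$. The symbol $\lesssim$ hides absolute constants that do not depend on $C_2$ or $C_3$.

Since $\Gamma\le2H/b$, adding the run lengths gives
$$S^kAH\le T\le HbN_0\big(1+2\lceil\log_2(1/\beta)\rceil+4\iota\log_2(2H)\big).\tag{3}$$
The upper bound is polynomial in $C_3$ and in $S^kAH\log(2d)/(\epsilon\delta)$. By taking $C_3$ large, we may therefore assume that $\log(T/\delta)$ is at most any fixed small multiple of $\iota$. "With high probability" means with failure probability at most $e^{-\iota/2}\le\delta/(8k)$.

## A Supporting Lemmas

Two laws $P,P'$ of a variable $f\in[0,1]$ are *$\rho$-close* if
$$\mathbb E_P[e^{-\varphi(f)}]\ \mathbb E_{P'}[e^{\varphi(f)}]\ge1-\rho\qquad\text{for all }\varphi\in\mathcal P .$$
This relation is symmetric because $\mathcal P=-\mathcal P$.

**Lemma 1.** *If $P$ and $P'$ are $\rho$-close and $\theta\in(0,1]$, then*
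$$\mathrm{Var}_Pf\le2\mathrm{Var}_{P'}f+9\rho,\qquad|\mathbb E_Pf-\mathbb E_{P'}f|\le3\theta\,\mathrm{Var}_{P'}f+11\rho/\theta .$$

**Proof.** Every $\varphi\in\mathcal P$ satisfies
$$\mathbb E_P[\varphi-\varphi^2]\le\mathbb E_{P'}[\varphi+\varphi^2]+2\rho .$$
For $\rho\le1/2$, take logarithms in the definition, and use $e^u\le1+u+u^2$ on $[-1,1]$ and $\log(1-\rho)\ge-2\rho$. For $\rho>1/2$, use $\pm u-u^2\le1/4$.

Let $\bar f=\mathbb E_{P'}f$. The choice $\varphi=(f-\bar f)^2/3$ has $\varphi^2\le\varphi/3$, and gives $\mathbb E_P(f-\bar f)^2\le2\mathrm{Var}_{P'}f+9\rho$. This proves the first claim. The choices $\varphi=\pm\theta(f-\bar f)$ then give $\theta|\mathbb E_Pf-\bar f|\le\theta^2(3\mathrm{Var}_{P'}f+9\rho)+2\rho$, which proves the second. ∎

**Lemma 2.** *Let $M_h\in[0,1]$ and $\Delta_h\in[0,\infty]$ be adapted processes with $\mathbb E[M_{h+1}-M_h\mid\mathcal F_h]\le\Delta_h$ for $h_0\le h\le H$. Then*
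$$\mathbb E[M_{H+1}-M_{h_0}]\le2\,\mathbb E\min\Big\{1,\sum_{h=h_0}^H\Delta_h\Big\}.$$

**Proof.** Let $\tau$ be the first $h$ with $\Delta_{h_0}+\dots+\Delta_h>1$, or $H+1$ if there is none. Then $\mathbb E[M_\tau-M_{h_0}]\le\mathbb E\sum_{h<\tau}\Delta_h$ and $\mathbb E[M_{H+1}-M_\tau]\le\mathbb P(\tau\le H)$. Each bound is at most $\mathbb E\min\{1,\sum_h\Delta_h\}$. ∎

## B Structural Results for the Score

### B.1 Discretization

A test in $\Psi_K$ is specified by a run, a layer, at most $S^j$ windows and choices of form, and $O(S^j)$ real parameters of size $O(T)$. There are at most $T^3$ windows, and all test values lie in $[1/(6T),4T^2]$.

Discretizing the real parameters at mesh $T^{-O(1)}$ gives a fixed set of $\exp(O(S^j\log T))$ parameter choices. For any data, it approximates every $\log\psi_t$ to within $1/T$, uniformly over the arguments. Passing to this set changes each of the inequalities (4) and (7) below by at most $2$.

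### B.2 Exogenous Factors Are Not Selected

**Lemma 3.** *With high probability, $L(K)\le L(K\cap I_\star)+\Lambda_0$ for every candidate $K$. On this event, $\widehat K\subseteq I_\star$.*

**Proof.** Let $K'=K\cap I_\star$, and let $p$ be the true law of the trajectory $(y_h)$ of the factors $K\setminus I_\star$. For $\psi\in\Psi_K$, define
$$\bar\psi_t(z,z')=\mathbb E_p\,\psi_t\big((z,y_h),(z',y_{h+1})\big).$$

We first check that $\bar\psi\in\Psi_{K'}$. Take a basic $K$-test, condition on $y_h=y$, and average over $y_{h+1}$. The result is a basic $K'$-test with windows $B_{(z,y)}$. In form (b), its function is $\mathbb E_p[F(z',y_{h+1})\mid y_h=y]$. Hence $\bar\psi$ is a convex combination of at most $S^{j-|K|}S^{|K|-|K'|}=S^{j-|K'|}$ basic $K'$-tests.

Now condition on the algorithm's randomness and on all endogenous states, actions and rewards of the phase. The actions never depend on exogenous factors, so the exogenous trajectories remain independent with law $p$. For fixed parameters, each $\psi_t$ is now a fixed function. Therefore $\prod_t\psi_t(\zeta^K_t)/\bar\psi_t(\zeta^{K'}_t)$ has mean one.

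Apply Markov's inequality, and take a union bound over the discretization and the at most $(2d)^j$ sets $K$. With high probability,
$$\sum_t\log\frac{\psi_t(\zeta^K_t)}{\bar\psi_t(\zeta^{K'}_t)}\le\Lambda_0\qquad\text{for all $K$ and all }\psi\in\Psi_K.\tag{4}$$

Let $q$ attain $L(K')$. Since $\mathbb E_{q\otimes p}\psi_t=\mathbb E_q\bar\psi_t$, using $q\otimes p$ in (2) gives $L(K)\le L(K')+\Lambda_0$. If $K\ne K'$, the penalized score of $K'$ thus exceeds that of $K$ by at least $\Lambda_0$. ∎

### B.3 Consequences of Selecting No Factor

Let $K_\star=I_\star\setminus I$, so $|K_\star|\le j$. Call $z=s[K_\star]$ the *hidden state*, and write $\mathbb E_{x,z,a}$ for expectation under $P_h(\cdot\mid x,z,a)$.

Let $q$ attain $L(K_\star)$. Let $\nu_h$ be the law of $z_h$ under $q$, and put $(q_hF)(z)=\mathbb E_q[F(z_{h+1})\mid z_h=z]$. A *budget* is a function $\lambda\ge0$ with $\sum_z\lambda(z)\le\Lambda$.

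**Lemma 4.** *With high probability, if $\widehat K=\varnothing$, then the following hold for every run and layer.*

*(a) For each registered $f$ there is a budget $\lambda$ with this property. Whenever $n_h(x,a)\nu_h(z)>0$, the laws of $f$ under $\mathbb E_{x,z,a}$ and $\widehat{\mathbb E}_{x,a}$ are $\rho$-close, with*
$$\rho=\frac{\lambda(z)}{n_h(x,a)\nu_h(z)}.\tag{5}$$

*(b) In a run of $\mathsf{Explore}$, for each $F$ with values in $[1,T]$ there is a budget $\lambda$ with this property. Whenever $B$ is a nonempty window at $(x,a)$ and $\nu_h(z)>0$,*
$$\mathbb E_{x,z,a}\Big[\frac1{1+U_{h+1}(x')F(z')}\Big]\,\big(1+\bar U_B\,(q_hF)(z)\big)\ge1-\frac{\lambda(z)}{|B|\nu_h(z)}.\tag{6}$$

**Proof.** Write $\zeta_t=\zeta_t^{K_\star}$. Let $\mathbb E_t$ condition on everything up to and including the action at layer $h$ of episode $t$, with the test parameters held fixed. Membership of $t$ in a window is determined at that time.

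For a fixed basic test, the running product of $\psi_t(\zeta_t)^{-1}/\mathbb E_t[\psi_t(\zeta_t)^{-1}]$ is a martingale with mean one. By Markov's inequality and discretization, with high probability all basic $K_\star$-tests satisfy
$$-\sum_t\log\psi_t(\zeta_t)\le\sum_t\log\mathbb E_t[\psi_t(\zeta_t)^{-1}]+\Lambda_0 .\tag{7}$$
Since this bound is uniform, we may now choose the parameters using the data.

Fix $f$ or $F$. For each $z$, choose any window $B_z$, say at $(x_z,a_z)$, and in form (a) any $\varphi_z\in\mathcal P$. Let $g_z$ be $g_{z,t}$ with $U^t$ replaced by the final table $U$. The tables only decrease, so $g_z\le g_{z,t}$. Take
$$c_z=\mathbb E_{x_z,z,a_z}[1/g_z],$$
which lies in the permitted range. Then $\mathbb E_t[\psi_t(\zeta_t)^{-1}]\le1$ for every $t$, so (7) gives $\sum_t\log\psi_t(\zeta_t)\ge-\Lambda_0$.

If $\widehat K=\varnothing$, then $L(K_\star)\le2j\Lambda_0$. Hence $\sum_t\log\mathbb E_q\psi_t\ge-\Lambda$. Using $\log u\le u-1$, we obtain
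$$\sum_z\ \nu_h(z)\sum_{t\in B_z}\Big(1-c_z\,\mathbb E_q\big[g_{z,t}(r_t,x'_t,z_{h+1})\mid z_h=z\big]\Big)\le\Lambda .$$

Define $\lambda(z)$ as the maximum of the $z$-th summand over $B_z$ and $\varphi_z$. It is nonnegative because the window may be empty. The maximizers can be chosen separately for each $z$, so $\sum_z\lambda(z)\le\Lambda$. Dividing a summand by $|B_z|\nu_h(z)$ gives (6) in form (b). In form (a), it gives (5) when the window contains all visits to $(x,a)$. ∎

Define the *averaged MDP* on the visible states by
$$\bar{\mathbb E}_{x,a}=\sum_z\nu_h(z)\,\mathbb E_{x,z,a}.$$
Write $\overline{\mathrm{Var}}_{x,a}$ for its one-step variance and $\bar{\mathbb E}_\pi$ for expectation over its trajectories. This MDP depends on the data through $q$. We use it only in deterministic deductions from Lemma 4.

**Lemma 5.** *The conclusions of Lemma 4 imply the same statements with $\bar{\mathbb E}_{x,a}$ in place of $\mathbb E_{x,z,a}$ and $\Lambda$ in place of $\lambda(z)/\nu_h(z)$, provided that $F$ in (b) is constant.*

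**Proof.** In each inequality, the empirical factor does not depend on $z$. Multiply by $\nu_h(z)$ and sum over $z$. ∎

In Lemmas 7–9, we assume that $\widehat K=\varnothing$ and that the event of Lemma 4 holds. The further high-probability events in Lemmas 8 and 9 are defined without conditioning on these assumptions.

## C Analysis of Explore

**Lemma 6.** *On every data sequence, $\mathsf{Explore}(w,N)$ ends with*
$$U_1(x_1)\lesssim\frac{XA\iota}N\sum_hw_h .$$
*Moreover, a stage $B$ that ends at the $n$-th visit satisfies $n\le3H|B|$.*

**Proof.** We have $\ell_{i+1}-\ell_i=\lfloor\ell_i/H\rfloor\ge\ell_i/(2H)$. Summing gives $\ell_1+\dots+\ell_{i-1}\le2H\ell_i$, which proves the second claim.

Let $\Sigma_h=\sum_tU^t_h(x_h^t)=\sum_tW_h^t(x^t_h,a^t_h)$. For each pair $(x,a)$, the first stage contributes at most $H$. Suppose stage $i$ is the set $B_i$ and ends at visit $n_i$. Then stage $i+1$ contributes at most $(1+1/H)\ell_i(\bar U_{B_i}+w_h/n_i)$. Also $\sum_i\ell_i/n_i\le1+\log N\le\iota$. Therefore
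$$\Sigma_h\le(1+1/H)\Sigma_{h+1}+XA(H+2\iota w_h).$$
Unroll this recursion, using $\Sigma_{H+1}=0$, $w_h\ge H$ and $NU_1(x_1)\le\Sigma_1$. ∎

**Lemma 7 (coverage).** *Consider a run of $\mathsf{Explore}(w,N)$.*

*(a) Suppose that $\Delta_h(x,z,a)\in[0,1]$ satisfies $\Delta_h(x,z,a)\,n_h(x,a)\,\nu_h(z)\le\kappa_h(z)$ for all arguments. Then every policy in the true MDP satisfies*
$$\mathbb E_\pi\min\Big\{1,\sum_h\Delta_h\Big\}\lesssim\frac{XA\iota}N\Big(\sum_hw_h\Big)\Big(1+\sum_h\frac{H\Lambda+\|\kappa_h\|_1}{w_h}\Big).$$

*(b) Every policy in the averaged MDP satisfies*
$$\bar{\mathbb E}_\pi\min\Big\{1,\sum_h\frac{w_h\Lambda}{n_h(x_h,a_h)}\Big\}\lesssim\frac{XA\Lambda\iota}N\sum_hw_h .$$

**Proof.** We build a potential from $U_h(x)$ and a function of the hidden state alone.

*Step 1: the potential.* Put $F_{H+1}=1$. Given $F_{h+1}$, let $\lambda_h$ be its budget from Lemma 4(b), and define
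$$F_h(z)=\min\Big\{T,\ \max\Big\{(q_hF_{h+1})(z),\ \frac{2(3H\lambda_h(z)+\kappa_h(z))}{w_h\nu_h(z)}\Big\}\Big\}.\tag{8}$$
Set $F_h(z)=T$ if $\nu_h(z)=0$. All values lie in $[1,T]$. Bound the maximum by the sum and average over $\nu_h$. Since $\nu_1$ is a point mass, induction gives
$$F_1(z_1)\le1+2\sum_h\frac{3H\Lambda+\|\kappa_h\|_1}{w_h}.\tag{9}$$
Let $\Phi_h(x,z)=1/(1+U_h(x)F_h(z))$, so that $\Phi_{H+1}=1$.

*Step 2: a one-step inequality.* Suppose that $h\le H$ and $u:=U_h(x)F_h(z)<1$. We claim that every action $a$ satisfies
$$(1-\Delta_h(x,z,a))\ \mathbb E_{x,z,a}\Phi_{h+1}\ge\Phi_h(x,z).\tag{10}$$

Since $U_h\ge1/T$, we have $F_h(z)<T$. Thus $\nu_h(z)>0$ and the truncation in (8) is inactive. Since $F_h\ge1$, we have $W_h(x,a)<1$. Thus $W_h(x,a)=\bar U_B+w_h/n$ for a completed stage $B$, where $n\le\min\{3H|B|,n_h(x,a)\}$. Put
$$p=\bar U_B\,(q_hF_{h+1})(z),\qquad \xi=\frac{\lambda_h(z)}{|B|\nu_h(z)}+\Delta_h(x,z,a).$$
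By (8), $u\ge(\bar U_B+w_h/n)F_h(z)\ge p+2\xi$. By (6), the left side of (10) is at least $(1-\xi)/(1+p)$. Finally,
$$(1-\xi)(1+u)\ge1+u-2\xi\ge1+p,$$
which proves (10).

*Step 3: stopping.* Let $\tau$ be the first $h\le H$ with $U_h(x_h)F_h(z_h)\ge1$, or $H+1$ if there is none. Put $Y=\Phi_\tau\prod_{h<\tau}(1-\Delta_h)$. By (10),
$$\mathbb E_\pi Y\ge\Phi_1\ge1-U_1(x_1)F_1(z_1).$$
If $\tau\le H$, then $Y\le1/2$. Otherwise $Y\le\exp(-\sum_h\Delta_h)$. In both cases $Y\le1-\frac12\min\{1,\sum_h\Delta_h\}$. Hence
$$\mathbb E_\pi\min\Big\{1,\sum_h\Delta_h\Big\}\le2U_1(x_1)F_1(z_1).$$
Part (a) follows from (9) and Lemma 6.

For (b), Lemma 5 lets us repeat the argument in the averaged MDP with a one-point hidden space. Take $\lambda_h=\Lambda$, $\kappa_h=w_h\Lambda$ and $\Delta_h=\min\{1,w_h\Lambda/n_h\}$. Now (8) is a running maximum of constants, so $F_1\le8\Lambda$. Use this bound in place of (9). ∎

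## D Analysis of Planning and Auditing

### D.1 Planning Solves the Averaged MDP

**Lemma 8.** *After every round of Step I, the following hold for all $h$ and $x$.*

*(i) Either $\overline V_h(x)=v_h$, or every $a$ satisfies*
$$\overline V_h(x)\ge\bar{\mathbb E}_{x,a}[r+\overline V_{h+1}]+\beta\,\overline{\mathrm{Var}}_{x,a}(r+\overline V_{h+1}).$$

*(ii) Either $\underline V_h(x)=0$, or $a=\widehat\pi_h(x)$ satisfies*
$$\underline V_h(x)\le\bar{\mathbb E}_{x,a}[r+\underline V_{h+1}]-\beta\,\overline{\mathrm{Var}}_{x,a}(r+\underline V_{h+1}).$$

*On a further high-probability event, the final functions satisfy $\overline V_1(x_1)-\underline V_1(x_1)\lesssim\beta$.*

**Proof.** *Step 1: validity.* Apply Lemmas 5 and 1, with $\theta=\beta$ in run $0$ and $\theta=\alpha$ in run $1$. Since $\beta\le\alpha$, we also have
$$\beta\,\overline{\mathrm{Var}}(r+V)\le2\beta\,\overline{\mathrm{Var}}(r+R)+2\alpha\,\overline{\mathrm{Var}}(V-R).$$
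Bounding these variances by Lemma 1 gives, for both choices of $V$,
$$\big|\mathrm{est}^V-\bar{\mathbb E}_{x,a}[r+V_{h+1}]\big|+\beta\,\overline{\mathrm{Var}}_{x,a}(r+V_{h+1})\le\mathrm{err}^V .\tag{11}$$
This proves (i) and (ii). Let $V^\circ$ be the optimal value function of the averaged MDP. Backward induction gives $\underline V\le V^\circ\le\overline V$ in every round. The initial functions satisfy this too.

*Step 2: counts.* Let $n=n_h(x,a)$ be the count in the initial run of $\mathsf{Explore}$, and let $w=b/\beta$. Let $\mu_h(x,a)$ be the true probability that $\mu$ visits $(h,x,a)$. Then $N\mu_h(x,a)$ is the sum of the conditional visit probabilities in that run.

The martingale Chernoff bound gives $n\le2N\mu_h(x,a)+\iota$. A later run of $\mu$ with $N'$ episodes has count at least $N'\mu_h(x,a)/2-\iota$. Each bound fails with probability at most $e^{-\iota}$, so all of them hold with high probability.

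Suppose that $w\Lambda/n<1$. Then $n\ge16H\iota$, so $n_h^0\ge n/16$ and $n_h^1\ge n/(16H)$. Since $w\ge\max\{1/\beta,H^2\}$, this gives
$$\frac\Lambda{\beta n_h^0}+\frac\Lambda{\alpha n_h^1}\le32C_1\frac{w\Lambda}n .\tag{12}$$

*Step 3: a recursion for the gap.* Let $G=\overline V-\underline V$, and let $G^{\rm old}$ be its value in the previous round. Then $|R-V^\circ|\le G^{\rm old}$ and $|V-V^\circ|\le G$. Put $\sigma_h^2(x,a)=\overline{\mathrm{Var}}_{x,a}(r+V^\circ_{h+1})$. All these differences are bounded by one, so
$$\overline{\mathrm{Var}}(r+R_{h+1})\le2\sigma_h^2+2\bar{\mathbb E}G^{\rm old}_{h+1},\qquad\overline{\mathrm{Var}}(V_{h+1}-R_{h+1})\le\bar{\mathbb E}[G_{h+1}+G^{\rm old}_{h+1}].$$

At $a=\pi_h^+(x)$, inequality (11) gives $G_h(x)\le\bar{\mathbb E}_{x,a}G_{h+1}+2\,\mathrm{err}^{\overline V}+2\,\mathrm{err}^{\underline V}$. Bound the empirical variances by Lemma 1 and apply (12). For a constant $C\ge1$ independent of $C_1$,
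$$G_h(x)\le\bar{\mathbb E}_{x,a}G_{h+1}+C\alpha\,\bar{\mathbb E}_{x,a}[G_{h+1}+G^{\rm old}_{h+1}]+C\beta\sigma_h^2(x,a)+CC_1\frac{w\Lambda}{n_h(x,a)}.\tag{13}$$
If $w\Lambda/n_h(x,a)\ge1$, then (13) holds trivially.

*Step 4: contraction.* Under any policy in the averaged MDP, $Y_h=1-\sum_{h'<h}r_{h'}-V^\circ_h(x_h)$ is a submartingale with values in $[0,1]$. Thus $\bar{\mathbb E}_\pi[Y_{h+1}^2-Y_h^2]\ge\bar{\mathbb E}_\pi\sigma_h^2$, and $\bar{\mathbb E}_\pi\sum_h\sigma_h^2\le1$. Lemma 7(b), with $N=HbN_0$, gives
$$\bar{\mathbb E}_\pi\min\Big\{1,\sum_h w\Lambda/n_h\Big\}\lesssim\beta .$$

Let $\omega=\max_{h,\pi}\bar{\mathbb E}_\pi G_h(x_h)$, and define $\omega^{\rm old}$ likewise. Follow any policy until layer $h_0$, and then follow $\pi^+$. Apply Lemma 2 to $M_h=1-G_h(x_h)$ using (13), and maximize over the policy and $h_0$. This yields
$$\omega\le2C\alpha H(\omega+\omega^{\rm old})+O(C_1\beta).$$
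With $C_1\ge6C$, we get $\omega\le\omega^{\rm old}/2+O(C_1\beta)$. Initially $\omega\le1$, so $\omega\lesssim\beta$ after $\lceil\log_2(1/\beta)\rceil$ rounds. ∎

### D.2 The Audit Transfers the Solution to the True MDP

For the functions produced by Step I, define the true Bellman violation
$$\Delta_h(x,z,a)=\max\Big\{0,\ \ \mathbb E_{x,z,a}[r+\overline V_{h+1}]-\overline V_h(x),\ \ \mathbf 1\{a=\widehat\pi_h(x)\}\big(\underline V_h(x)-\mathbb E_{x,z,a}[r+\underline V_{h+1}]\big)\Big\}.$$
It takes values in $[0,1]$.

**Lemma 9.** *On a further high-probability event, every policy satisfies*
$$\mathbb E_\pi\min\Big\{1,\sum_h\Delta_h\Big\}\lesssim\beta\log(2H).$$

**Proof.** For a block $\mathcal H$, let
$$e(\mathcal H)=\sup_\pi\mathbb E_\pi\min\Big\{1,\sum_{h\in\mathcal H}\Delta_h\Big\}.$$
These numbers do not involve $q$, and are determined before Step II. Sort them as $e_{(1)}\ge\dots\ge e_{(\Gamma)}$.

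At scale $m$, the probability that none of the first $m$ blocks is drawn is at most $e^{-\iota}$. So with high probability, one of them is drawn at every scale. We show next that every block drawn at scale $m$ has $e(\mathcal H)\lesssim\beta/m$.

Consider the corresponding run, and let $f$ be either function registered at layer $h$. Suppose that $n_h(x,a)\nu_h(z)>0$. By Lemmas 4(a) and 5, the empirical law of $f$ is close both to its true law and to its averaged law. Applying Lemma 1 to both comparisons, with $\theta=\beta/12$, gives
$$|\mathbb E_{x,z,a}f-\bar{\mathbb E}_{x,a}f|\le\beta\,\overline{\mathrm{Var}}_{x,a}f+\frac{137}{\beta}\cdot\frac{\lambda(z)+\Lambda\nu_h(z)}{n_h(x,a)\nu_h(z)} .$$

The variance term is cancelled by the slack in Lemma 8(i) and (ii). In the cases $\overline V_h(x)=v_h$ and $\underline V_h(x)=0$, the corresponding violation is zero. Therefore $\Delta_h n_h\nu_h\le\kappa_h$ for a function $\kappa_h(z)$ with $\|\kappa_h\|_1\lesssim\Lambda/\beta$.

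Apply Lemma 7(a) to $\Delta_h\mathbf 1\{h\in\mathcal H\}$, with $\kappa_h=0$ outside the block. Since $b\ge\sqrt{H^3\beta}$,
$$\sum_hw_h\le H^2+b\sqrt{H/\beta}\le2b\sqrt{H/\beta},\qquad1+\sum_h\frac{H\Lambda+\|\kappa_h\|_1}{w_h}\lesssim\Lambda\Big(H+\frac b{\sqrt{H\beta}}\Big)\le\frac{2\Lambda b}{\sqrt{H\beta}}.$$
The run has $mb^2N_0$ episodes, so
$$e(\mathcal H)\lesssim\frac{XA\iota}{mb^2N_0}\cdot\frac{\Lambda b^2}\beta\le\frac\beta m .$$

It follows that $e_{(m)}\lesssim\beta/m$ at every scale $m$. Group the indices into the ranges $[m,2m)$ to obtain $\sum_{\mathcal H}e(\mathcal H)\lesssim\beta\log(2H)$. The lemma follows because $u\mapsto\min\{1,u\}$ is subadditive. ∎

## E Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The four events in Lemmas 3, 4, 8 and 9 hold together with probability at least $1-\delta/(2k)$. Lemma 3 gives the first claim.

Suppose that $\widehat K=\varnothing$. Apply Lemma 2 in the true MDP to $\sum_{h'<h}r_{h'}+\overline V_h(x_h)$ under an optimal policy $\pi^\star$. Apply it also to $1-\sum_{h'<h}r_{h'}-\underline V_h(x_h)$ under $\widehat\pi$. Both processes lie in $[0,1]$ and have drift at most $\Delta_h$. By Lemma 9,
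$$J(\pi^\star)-\overline V_1(x_1)\lesssim\beta\log(2H),\qquad\underline V_1(x_1)-J(\widehat\pi)\lesssim\beta\log(2H).$$
Together with Lemma 8, this gives $J(\pi^\star)-J(\widehat\pi)\lesssim\beta\log(2H)=\epsilon/(C_2H)$. The hidden constant does not depend on $C_2$. For large $C_2$ the gap is at most $\epsilon/H$, which is $\epsilon$ on the original scale. ∎

**Proof of Theorem 2.** Every phase except the last enlarges $I$, and $|I|\le k$ throughout. So there are at most $k+1\le2k$ phases. By Theorem 1 and a union bound, with probability at least $1-\delta$ we have $I\subseteq I_\star$ in every phase and the output is $\epsilon$-optimal. The output depends only on $s[I]$, so it is endogenous.

It remains to count episodes. Since $jS^{1-j}\le1$ for all integers $j\ge0$,
$$XA\Lambda=(2j+1)A\big(S^k\iota+jS^{k-j}\log(2d)\big)=O(k\iota D).$$
By (3), each phase has $T=O(\iota^2HbN_0)=O(k\iota^4D\cdot Hb/\beta^2)$. Finally,
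$$\frac{Hb}{\beta^2}\le\frac H{\beta^2}+\frac{H^{5/2}}{\beta^{3/2}}=O\Big(\iota^2\Big(\frac{H^3}{\epsilon^2}+\frac{H^4}{\epsilon^{3/2}}\Big)\Big).$$
Multiply by the number of phases and use $k\le\iota$. ∎

## F Proof of Theorem 3

In this section rewards are on the original scale $[0,1]$.

**Step 1: the instances.** We use two families. Each has $X$ visible states and $p$ signs $\xi_1,\dots,\xi_p$.

- In the first family, $X=S^k$, $p=1$ and $\xi_1\equiv1$. The other factors are constant.
- In the second family, $X=S^{k-1}$ and $p=d-k+1$. Each remaining factor stores an independent uniform sign, drawn at the start of the episode and then held fixed.

The visible states include a waiting state, an absorbing good state and an absorbing bad state. They also include the largest complete binary tree with at most $X-3$ nodes. If the tree has $2^u$ leaves, then $2^u\ge\max\{16,X/8\}$ and $u+1\le H/4$.

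An episode starts in the waiting state. Action 1 stays there, and every other action moves to the root. Inside the tree, action 1 moves left and every other action moves right. The reward is $1$ in the good state, $0$ in the bad state and $1/2$ elsewhere.

Fix an integer period $1\le\tau\le H/4$. An *arm* consists of a residue modulo $\tau$, a leaf and an action. It is *played* if that action is taken at that leaf in a layer $h<H$ with that residue. There are $M=\tau2^uA\ge32$ arms, and each episode plays at most one.

Let $\gamma=8\epsilon/H\le1/3$. In instance $(e,i)$, arm $e$ leads to the good state with probability $1/2+\gamma\xi_i$, and every other arm does so with probability $1/2$. The remaining probability goes to the bad state. In the null instance, all these probabilities are $1/2$.

Each instance is an ExoMDP. In the second family, its endogenous factors are the $k-1$ visible ones and the one that stores $\xi_i$. By avoiding arm $e$, every reachable endogenous state can be reached with probability at least $1/4$.

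**Step 2: reduction to testing.** In instance $(e,i)$, playing $e$ at layer $h$ adds $\gamma(H-h)\xi_i$ to the baseline value $H/2$. Every arm can be played by layer $u+1+\tau\le H/2$. Playing $e$ exactly when $\xi_i=1$ therefore gains at least $\gamma H/4=2\epsilon$.

An $\epsilon$-optimal policy must thus play $e$ with probability at least $\epsilon/(\gamma H)=1/8$. For a given policy this probability is the same in all instances of the family, so at most eight arms qualify.

We may assume that the algorithm uses exactly $n$ episodes. Put $m=\lfloor16n/M\rfloor$. Let $\mathcal B_e$ be the event that the output plays $e$ with probability at least $1/8$, or that the algorithm plays $e$ more than $m$ times. Under the null law $\mathbb P_0$,
$$\frac1M\sum_e\mathbb P_0(\mathcal B_e)\le\frac8M+\frac n{M(m+1)}\le\frac5{16}.$$
Fix an arm $e$ with $\mathbb P_0(\mathcal B_e)\le5/16$.

Let $\mathbb P'_i$ be the law under instance $(e,i)$, modified so that only the first $m$ plays of $e$ are biased. The modification does not change the probability of $\mathcal B_e$, since the complement of that event involves at most $m$ plays. Correctness of the algorithm therefore gives $\mathbb P'_i(\mathcal B_e)\ge1/2$ for all $i$.

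Let $\chi^2$ be the chi-square divergence of $p^{-1}\sum_i\mathbb P'_i$ from $\mathbb P_0$. Total variation is at most $\frac12\sqrt{\chi^2}$, so we must have
$$\chi^2>1/16.\tag{14}$$

**Step 3: the second moment.** Let $\mathbf 1_t$ indicate that episode $t$ contains one of the first $m$ plays of $e$. Let $o_t=\pm1$ be its outcome, with $+1$ for the good state. The likelihood ratio of $\mathbb P'_i$ after $t$ episodes is
$$Z_{t,i}=\prod_{t'\le t}(1+2\gamma\mathbf 1_{t'}\xi_{t',i}o_{t'}).$$
Under $\mathbb P_0$ each outcome is a fresh uniform sign. So $Z_{t,i}^2(1+4\gamma^2)^{-\sum_{t'\le t}\mathbf 1_{t'}}$ is a martingale, and $\mathbb E_0Z_{n,i}^2\le e^{4\gamma^2m}$.

In the first family, $\chi^2\le e^{4\gamma^2m}-1$. Hence (14) forces $n=\Omega(M/\gamma^2)$.

In the second family, the learner sees the signs before choosing an arm, and we must account for this. Put
$$\Sigma_t=\sum_iZ_{t,i}^2,\qquad Y_t=\sum_iZ_{t-1,i}\,\xi_{t,i}.$$
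Orthogonality of martingale increments gives
$$\chi^2=\frac{4\gamma^2}{p^2}\sum_t\mathbb E_0[\mathbf 1_tY_t^2],\qquad\mathbb E_0\Sigma_n=p+4\gamma^2\sum_t\mathbb E_0[\mathbf 1_t\Sigma_{t-1}].$$

The signs of episode $t$ are independent of earlier episodes. Integrating Hoeffding's inequality gives, for any $\kappa\ge0$,
$$\mathbb E_0(Y_t^2-\kappa\Sigma_{t-1})_+\le4e^{-\kappa/2}\,\mathbb E_0\Sigma_{t-1}\le4e^{-\kappa/2}\,\mathbb E_0\Sigma_n .$$
Now use $\mathbf 1_tY_t^2\le\kappa\mathbf 1_t\Sigma_{t-1}+(Y_t^2-\kappa\Sigma_{t-1})_+$ with $\kappa=2\log(1+\gamma^2n)$. This yields
$$\chi^2\le\frac{(\kappa+16)\,\mathbb E_0\Sigma_n}{p^2}\le\big(16+2\log(1+\gamma^2n)\big)\frac{e^{4\gamma^2m}}p .$$

Suppose that $n\le M\log p/(256\gamma^2)$. Then $\chi^2\le(16+2\log(1+M\log p))\,p^{-3/4}$. We have $M\le S^kAH$ and $p\ge d/2\ge(C/2)\log^2(S^kAH)$. For large $C$, this contradicts (14). Hence $n=\Omega(M\log d/\gamma^2)$.

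**Step 4: choosing the period.** The two families give, respectively,
$$n=\Omega\Big(\frac{\tau H^2AS^k}{\epsilon^2}\Big)\qquad\text{and}\qquad n=\Omega\Big(\frac{\tau H^2AS^{k-1}\log d}{\epsilon^2}\Big).$$
Taking $\tau=\lfloor H/4\rfloor$ in both proves the first bound of the theorem.

For homogeneous instances, take $\tau=1$ in the first family. In the second family, take $\tau=\min\{\lfloor S/2\rfloor,\lfloor H/4\rfloor\}$, and let every sign factor also store the layer modulo $\tau$. This uses $2\tau\le S$ values per factor. The transition at a leaf reads the residue from the factor that stores $\xi_i$, so the instance is homogeneous. This proves the second bound. ∎
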